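\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{U_\lambda}
\DeclareMathOperator{\capa}{cap}

\title{\textbf{A Path Proof of Exact Memory-Time Optimization\\
for Prefix Caches}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prefix cache can pay for a lookup in two ways: keep the block long enough,
or recompute the request from that block or an earlier one. Gupta proved that
the best static group timeouts for a finite trace are given by a
maximum-weight closure of linear size, and hence by one minimum cut. We give a
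simpler proof by arranging the ways to pay for each lookup along a
source--sink path. Every cut meets that path, so every cut pays for the lookup.
This observation replaces both the repair of closed sets and the
closure-to-cut reduction in the original argument. It gives the whole theorem,
including the closure formulation, for arbitrary nonnegative rewards and
without any outside result. Every capacity in the network is a recomputation
loss or a storage cost, and flows become certificates of optimality with one
number per lookup.
\end{abstract}

\section{Introduction}
Language-model servers store the key--value states of prompt prefixes so that
later requests can skip part of their computation \cite{paged,sglang}. A simple
retention policy divides the stored blocks into groups and discards a block
once it has been idle for longer than its group's timeout. Longer timeouts save
more computation and use more storage.

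The timeouts interact, because reuse stops at a request's first missing block.
Take a request for $(A,B)$ and ask how its lookup of $B$ is served. At least
one of three things happens: the request is recomputed from $A$, it is
recomputed from $B$, or $B$ has been kept since its last access. Draw these as
three consecutive arcs from a source to a sink, each with its cost as its
capacity. To separate the source from the sink, one must pay for one of them.

Gupta \cite[Theorem~2]{gupta} showed that the timeout problem is solved exactly
by a minimum cut. That proof has two stages, an equivalence between timeouts
and closed sets followed by an equivalence between closed sets and cuts. Can
the timeouts be read directly from a cut? They can, if the network is built
from the paths just described. This note contains:
\begin{enumerate}
\item A network with one path per lookup, and a two-paragraph proof of Gupta's
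theorem at full strength (Theorem~\ref{thm:cut}). The extension to continuous
timeouts follows as before (Corollary~\ref{cor:ages}).
\item A min--max formula that certifies an optimal profile by charges on
individual lookups (Corollary~\ref{cor:charges}).
\end{enumerate}
The model, the closure formulation and the theorem belong to Gupta, and
networks of this shape are familiar from other problems. What we add is their
use to shorten the proof. Section~\ref{sec:compare} identifies the steps that
disappear.

\section{Relation to prior work}
\paragraph{The closest result.}
The only proof of the theorem that we know is the one in \cite{gupta}. From
that paper we take the hit and threshold nodes, the closed set attached to a
profile, the rounding argument of Corollary~\ref{cor:ages} and the trace used
in Section~\ref{sec:bounds}. Everything needed from it is defined or proved
here.

\paragraph{Selection and closure.}
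Rhys \cite{rhys} and Balinski \cite{balinski} solved selection problems with
shared fixed costs by network flows, and Picard \cite{picard} extended the
method to maximum closure. Hochbaum \cite{hochbaum} surveys this work and its
extension to integer programs with monotone constraints. Gupta uses Picard's
network, in which nodes are joined to a terminal according to the sign of their
weight and prerequisites are made too expensive to cut. Our proof does not use
that construction.

\paragraph{Chains and nested constraints.}
Placing the full cost of each label on one arc of a chain is an idea we take
from Ishikawa \cite{ishikawa}, whose chains run between both terminals and have
infinite reverse arcs. Ours touch one terminal each and need no reverse arcs.
Together they form an out-tree and an in-tree joined by one arc per lookup.
This is the standard network for two laminar families of constraints; see, for
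example, Budish, Che, Kojima and Milgrom \cite{budish}.

\paragraph{Covering problems.}
Regard requests and groups as vertices, and a lookup as an edge for which one
endpoint must pay. This is a bipartite form of the directed power vertex cover
problem of Angel, Bampis, Chau and Kononov \cite{power}, with parallel edges
allowed. As reported in \cite{parampower}, those authors proved that power
vertex cover is solvable in polynomial time on bipartite graphs. We share
their covering viewpoint but do not invoke their result.

\section{Trace model and loss accounting}\label{sec:model}
We work in the model of \cite{gupta}. A trace is a finite set of requests
arriving in $[0,T]$. Request $r$ looks up blocks at depths $d=1,\ldots,L_r$,
and $M=\sum_rL_r$. The blocks are divided into $G$ groups, and $g(r,d)$ is the
group of the block in lookup $(r,d)$. The \emph{age} $a_{r,d}\in(0,\infty]$ is
the time elapsed since that block was last accessed at a strictly earlier
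timestamp. It is infinite if there was no such access.

A \emph{profile} $\tau$ gives each group a timeout $\tau_g\geq0$, which every
access restarts. Lookup $(r,d)$ \emph{misses} if $a_{r,d}>\tau_{g(r,d)}$. A
request earns a reward $w_{r,d}\geq0$ at each depth before its first miss, or
at every depth if it has none. Write $H(\tau)$ for the total reward. If block
$b$ is accessed at the distinct times $u_{b,1}<\cdots<u_{b,h_b}$, and
$u_{b,h_b+1}=T$, then group $g$ with timeout $q$ uses the storage time
\[
 C_g(q)=\sum_{b\text{ in }g}\ \sum_{j=1}^{h_b}\min\{q,\,u_{b,j+1}-u_{b,j}\}.
\]
This function is nondecreasing and vanishes at zero. Given a price
$\lambda\geq0$, the aim is to maximize
\[
 \U(\tau)=H(\tau)-\lambda\sum_gC_g(\tau_g),
\]
where $\tau_g$ ranges over a grid $0=q_{g,0}<\cdots<q_{g,K_g}$. Call the
maximum $U^*$, and put $K=\sum_gK_g$.

It is convenient to count losses. Truncate request $r$ to the $\ell_r$ lookups
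that it reuses when all timeouts are as large as the grid allows, since no
grid profile earns anything deeper. Put
\[
 R_{r,d}=\sum_{j=d}^{\ell_r}w_{r,j}\quad(1\leq d\leq\ell_r+1),
 \qquad W=\sum_rR_{r,1}.
\]
Thus $R_{r,d}$ is the reward lost by recomputing $r$ from depth $d$. It is
nonincreasing in $d$, and $R_{r,\ell_r+1}=0$. Let $m_r(\tau)$ be the depth of
the first miss of the truncated request, or $\ell_r+1$ if there is none. By
definition,
\begin{equation}\label{eq:loss}
 W-\U(\tau)=\sum_rR_{r,m_r(\tau)}+\lambda\sum_gC_g(\tau_g).
\end{equation}

\section{Lookup paths and the minimum-cut theorem}\label{sec:cut}
Take a \emph{hit node} $z_{r,d}$ for $1\leq d\leq\ell_r$ and a \emph{threshold
node} $y_{g,k}$ for $1\leq k\leq K_g$. Let $y(r,d)$ be the node $y_{g,k}$ with
$g=g(r,d)$ and with $k$ least such that $q_{g,k}\geq a_{r,d}$. It exists
because $0<a_{r,d}\leq q_{g,K_g}$ after truncation.

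The closure problem in Gupta's statement is as follows. Node $z_{r,d}$ weighs
$w_{r,d}$, so the hit nodes weigh $W$ in total. Node $y_{g,k}$ weighs
$\lambda C_g(q_{g,k-1})-\lambda C_g(q_{g,k})$. A set $S$ of nodes is
\emph{closed} if membership in it obeys
\[
 z_{r,d}\Rightarrow z_{r,d-1}\ \ (d>1),\qquad
 z_{r,d}\Rightarrow y(r,d),\qquad
 y_{g,k}\Rightarrow y_{g,k-1}\ \ (k>1).
\]
Write $\omega(S)$ for the weight of $S$ and $\omega^*$ for the largest weight
of a closed set.

Our network has the same nodes, a source $s$ and a sink $t$. Its arcs, with
capacities written above them, are
\begin{align*}
 \text{a chain for each request:}\quad
  &s\xrightarrow{R_{r,1}}z_{r,1}\xrightarrow{R_{r,2}}z_{r,2}
   \longrightarrow\cdots\xrightarrow{R_{r,\ell_r}}z_{r,\ell_r},\\
 \text{a link for each lookup:}\quad
  &z_{r,d}\xrightarrow{R_{r,d}}y(r,d),\\
 \text{a chain for each group:}\quad
  &y_{g,1}\xrightarrow{\lambda C_g(q_{g,1})}y_{g,2}
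   \longrightarrow\cdots\longrightarrow
   y_{g,K_g}\xrightarrow{\lambda C_g(q_{g,K_g})}t.
\end{align*}
A chain with $\ell_r=0$ or $K_g=0$ has no arcs. We say that the arc into
$z_{r,d}$ and the link out of it both \emph{recompute $r$ from depth $d$}, and
that the arc out of $y_{g,k}$ \emph{retains $g$ for $q_{g,k}$}. Each capacity
is the cost of the named action. The \emph{path of $(r,d)$} follows the request
chain from $s$ to $z_{r,d}$, crosses the link, and follows the group chain to
$t$. By construction,
\begin{equation}\label{eq:path}
 \parbox{0.8\linewidth}{\itshape each arc on the path of $(r,d)$ either
 recomputes $r$ from a depth at most $d$, or retains $g(r,d)$ for at least
 $a_{r,d}$.}
\end{equation}
A \emph{cut} is the set $\delta(S)$ of arcs leaving $S\cup\{s\}$, for any set
$S$ of hit and threshold nodes. Every cut meets every $s$--$t$ path. Let $F$ be
the least capacity of a cut.

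\begin{theorem}[Exact grid optimization, Gupta]\label{thm:cut}
For all nonnegative rewards,
\[
 U^*=\omega^*=W-F.
\]
Any minimum cut yields an optimal profile: give each group the longest
retention that the cut contains for it, or zero if there is none. The cut of
any maximum-weight closed set is minimum. The network and the closure graph
each have at most $M+K+2$ vertices and $2M+K$ arcs.
\end{theorem}

\begin{proof}
Let $X$ be any cut and let $\tau$ be the profile it yields. If request $r$ has
a miss under $\tau$, then $X$ contains an arc on the path of its first miss. By
\eqref{eq:path}, a retention arc there would have prevented the miss, so this
arc recomputes $r$ and has capacity at least $R_{r,m_r(\tau)}$. For each
$\tau_g>0$, the cut also contains the arc retaining $g$ for $\tau_g$. These
arcs are distinct, so \eqref{eq:loss} gives
\begin{equation}\label{eq:decode}
 \capa X\geq W-\U(\tau).
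\end{equation}

A closed set $S$ consists of initial segments $\{z_{r,d}:d<n_r\}$ and
$\{y_{g,k}:k\leq k_g\}$, where $1\leq n_r\leq\ell_r+1$ and $0\leq k_g\leq K_g$,
and no link leaves it. Only the arcs at the ends of these segments are cut,
and the threshold weights telescope, so
\begin{equation}\label{eq:closed}
 \capa\delta(S)=\sum_rR_{r,n_r}+\lambda\sum_gC_g(q_{g,k_g})=W-\omega(S).
\end{equation}
For any grid profile $\sigma$, the choice $n_r=m_r(\sigma)$,
$q_{g,k_g}=\sigma_g$ is closed, because no lookup before $m_r(\sigma)$ misses.
Its weight is $\U(\sigma)$ by \eqref{eq:loss} and \eqref{eq:closed}. Taking
$X$ minimum in \eqref{eq:decode} now gives
\[
 U^*\leq\omega^*\leq W-F\leq\U(\tau)\leq U^*.
\]
Equality holds throughout. Hence $\tau$ is optimal, and by \eqref{eq:closed} a
closed set of weight $\omega^*$ has a minimum cut. In both graphs a hit node
accounts for at most two arcs and a threshold node for at most one.
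\end{proof}

\subsection{Comparison with the original argument}\label{sec:compare}
The proof in \cite{gupta} makes four conversions. Two are evaluations: from a
profile to a closed set, and from a closed set to a cut. Their counterparts
form the second paragraph above. The other two need arguments.
\begin{enumerate}
\item \emph{From a closed set to a profile.} One follows prerequisites
recursively to exclude unusable hits. One then repairs the set by inserting the
usable hits it omits, checking that it stays closed and loses no weight.
\item \emph{From a minimum cut to a closed set.} One gives the prerequisite
arcs an artificial capacity $Q>W$ and compares with a trivial cut to show that
none of them is severed.
\end{enumerate}
Both are replaced by the fact that a cut meets the path of a first miss. That
fact holds for every cut, so nothing has to be proved about the structure of a
minimum one. Its source side need not even be closed, as the example in
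Section~\ref{sec:bounds} shows.

Node weights appear in our proof only because the theorem asserts a closure
formulation. For the identity $U^*=W-F$ and the algorithm, it is enough to use
\eqref{eq:decode} and the first equality of \eqref{eq:closed}. The proof also
uses nothing about storage costs except $C_g\geq0$ and $C_g(0)=0$.

\subsection{Continuous timeouts}
For completeness we include the extension in \cite[Theorem~3]{gupta}, with
Gupta's rounding argument.

\begin{corollary}[Ages suffice, Gupta]\label{cor:ages}
Let each group's grid consist of zero and the finite ages of all its lookups.
Every profile in $\R_+^G$ can be replaced by a grid profile with the same
reward and no more storage time. Hence the problem over $\R_+^G$ is solved by
one maximum-weight closure, or one minimum cut, on at most $2M+2$ vertices and
$3M$ arcs.
\end{corollary}
\begin{proof}
Let $\tau'_g$ be the greatest grid value at most $\tau_g$. No age of group $g$
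lies in $(\tau'_g,\tau_g]$, so $\tau$ and $\tau'$ have the same misses, while
$C_g(\tau'_g)\leq C_g(\tau_g)$. Apply Theorem~\ref{thm:cut} with $K\leq M$.
\end{proof}

\section{Lookup charges and optimality certificates}\label{sec:bounds}
The paths also give a dual problem. This section is not needed for
Theorem~\ref{thm:cut}. It uses the theorem of Ford and Fulkerson \cite{ff}: in
a finite network with nonnegative capacities, the largest value of an $s$--$t$
flow equals the least capacity of an $s$--$t$ cut.

Assign a \emph{charge} $p_{r,d}\geq0$ to each lookup that survives truncation.
Call the charges \emph{admissible} if, for every hit node $z_{r,d}$ and every
threshold node $y_{g,k}$,
\begin{equation}\label{eq:charges}
 \sum_{j=d}^{\ell_r}p_{r,j}\leq R_{r,d},\qquad
 \sum_{\substack{(i,j):\ g(i,j)=g\\ a_{i,j}\leq q_{g,k}}}p_{i,j}
 \leq\lambda C_g(q_{g,k}).
\end{equation}
In words, the lookups served by any one action are charged no more than that
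action costs.

\begin{corollary}[Certification by charges]\label{cor:charges}
$U^*=W-\max\sum_{r,d}p_{r,d}$, where the maximum is over admissible charges.
\end{corollary}
\begin{proof}
An $s$--$t$ path starts on a request chain, must leave it by a link, and then
cannot leave the group chain. So the $s$--$t$ paths are exactly the paths of
lookups. The network is acyclic, so every flow is obtained by sending some
amount $p_{r,d}\geq0$ along each of them. The capacity constraints on the
chains are \eqref{eq:charges}. Those on the links, $p_{r,d}\leq R_{r,d}$,
follow from them. The maximum total charge is therefore $F$, and
Theorem~\ref{thm:cut} applies.
\end{proof}

Consider the trace of \cite[Proposition~4]{gupta}. The pair $(A,B)$ is
requested at times $0$ and $10$, and $A$ alone at times $1,\ldots,9$. Each
block is its own group with grid $\{0,1,10\}$, rewards are one, $T=20$ and
$\lambda=0.04$. Then $W=11$. The two retention arcs have capacities $0.44$ and
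$0.80$ for $A$, and $0.08$ and $0.80$ for $B$.

Let $S$ contain all hit nodes, $y_{A,1}$ and $y_{B,2}$. This set is not closed,
since it omits $y_{B,1}$. Its cut retains $A$ for $1$ and $B$ for $10$, and has
capacity $1.24$. Now charge $0.44$ to the lookup of $A$ at time $1$, charge
$0.80$ to the lookup of $B$ at time $10$, and charge nothing else. These
charges are admissible and also total $1.24$. Thus the cut is minimum and the
profile $(1,10)$ is optimal, with utility $9.76$.

\section{Scope and limitations}
The original proof is already short, so the saving consists of the two
arguments listed in Section~\ref{sec:compare}. We claim no better running time
and report no experiments. Nonnegative rewards are used to ensure that an
earlier recomputation never costs less than a later one. The restrictions of
Gupta's model remain: timeouts are static, requests take no service time, and
storage has a price but no hard limit. The results of \cite{gupta} on ordered
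timeouts and expected budgets are separate from its main theorem and are not
treated here.

\section{Conclusion}
Each lookup must be paid for by recomputation or by retention. When the
available payments are placed in series, meeting this requirement amounts to
cutting a path. The minimum-cut algorithm, the formula for the optimum and the
exactness of the closure formulation then follow from one cycle of
inequalities.

\end{document}
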